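# Generalization Bounds for Discrete Diffusion without Parameter Sharing: Logarithmic Cost of Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) compare masked and uniform diffusion by fitting a tabular score separately at every noise level. Their upper bounds favor masking, but the two processes are now known to have the same minimax rate on sparse distributions. We keep the separate fits and restrict each one to a class of $M$ candidate scores, with no relation between the classes at different levels. For data supported on $S$ sequences of length $d$, we show that masking permits squared Hellinger risk of order
$$\text{approximation error}+\frac{\log S\,\log d\,\log M}{n}.$$
The bound holds at every sample size $n$ and involves neither the vocabulary size nor the range of the scores. A matching lower bound holds over a wide range of parameters. Uniform replacement, or any positive amount of it mixed into masking, forces an estimation error of order at least $\min\{S,\log n\log M\}/n$ once $n$ is polynomially large. Thus, as $n$ grows, masking pays for the logarithm of the support size and replacement pays for the whole support. Both lower bounds apply to every estimator.

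## 1. Introduction

A discrete diffusion model corrupts a sequence by a Markov process and learns to reverse the corruption (Austin et al., 2021; Lou et al., 2023). The two standard processes mask tokens or replace them with random ones. Zhang et al. (2026) proposed a statistical explanation for the success of masking. They minimize the score entropy over a table of probability ratios, separately at each time. Their bound for masking involves the data support, while their bound for uniform replacement involves the ambient space.

Later work showed that this gap does not persist in the minimax risk. Uniform diffusion also adapts to small supports (Yoon & Chakraborty, 2026), and both processes attain the same optimal rate on sparse distributions (Blunda et al., 2026). An unclipped table reproduces the empirical distribution under either process, so the process has no role left to play.

A model that generalizes beyond its training set must restrict the score. Once it does, fitting each time separately has a cost. A next-token model with $M$ candidates at each of $d$ positions describes up to $M^d$ distributions. A diffusion model has a continuum of noise levels, so the same count gives no bound at all. This leads to our question:

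*If every noise level has its own score class, how many noise levels must we pay for, and how does that number depend on the forward process and the data support?*

**Our contributions** We answer this question through the speed at which the forward process erases information.

● **General oracle inequality.** For a general forward process, we bound the number of levels by an integrated *forgetting rate* (Section 3.1). The bound allows misspecification and needs no clipping.

● **Sharp rate for masking.** Under masking, the number is $O(\log S\log d)$, however the probability is spread over the $S$ sequences (Section 3.2). This order is optimal when $S\le\min\{n,e^{d^{1/3}}\}$ and $S$ exceeds a fixed polynomial in $d\log M$ (Section 4).

● **Separation of the processes.** Under replacement, two candidates per level can be as hard to learn from as a full table (Section 4). To our knowledge, this is the first minimax separation of the two processes in their dependence on the data support.

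**Related work** The closest works are Zhang et al. (2026), Blunda et al. (2026), Yoon & Chakraborty (2026) and Cho & Wu (2026). They do not restrict the score to a small class, and their squared-error or KL rates are at least linear in a support size. Blunda et al. leave open whether the practical gap between the processes comes from approximation or optimization. We show that a gap already appears in estimation when the score is restricted. Srikanth et al. (2025) and Wakasugi & Suzuki (2026) treat network classes under boundedness assumptions on the score.

For Gaussian diffusion with parameters shared across time, Kumar et al. (2025) prove nearly dimension-free bounds and Chewi et al. (2025) prove asymptotic efficiency. Tsui et al. (2026) compare shared and separate networks. Our lower bounds use *critical windows*, the short intervals in which a feature of the data is lost (Li & Chen, 2024). Chen & Wang (2026) use such windows to separate the processes in sampling cost, where uniform replacement has the advantage.

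Several of our tools have earlier sources. We select scores by the min–max testing principle of Baraud et al. (2017), combined with medians of means (Lecué & Lerasle, 2020). Truncated sums of conditional Hellinger distances appear in the analysis of next-token models by Foster et al. (2024). Koehler et al. (2023) relate the efficiency of score matching to Dirichlet forms. Our bound on the forgetting rate of masking is an analogue of Boppana's (1997) bound on the sensitivity of small CNF formulas, and the matching construction adapts Talagrand's (1996) random monotone formulas.

**Notation**: We write $H^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$ and let $d_H$ be Hamming distance. Logarithms are natural unless marked, $0/0=0$, and $K,M\ge2$. The symbol $\lesssim$ hides an absolute constant.

## 2. Discrete Diffusion Model

We observe $n$ independent samples from a distribution $p$ on $[K]^d$. Let $\mathcal P_S$ be the set of distributions supported on at most $S$ sequences. The support is unknown. Let $\mathcal P_{S,\tau}\subseteq\mathcal P_S$ consist of those whose positive probabilities are all at least $\tau$.

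### 2.1. Forward Processes and Scores

**Forward Process** The forward process $X_t$ is a finite Markov chain with $X_0\sim p$. It jumps from $x$ to $y$ at rate $Q(y,x)$, has transition probabilities $P_t(y|z)$, and has marginals $p_t$. We assume that its limiting law does not depend on $X_0$.

Our main examples corrupt tokens independently, with
$$P_t(y|z)=\prod_{i=1}^d\big(\alpha_t\mathbb 1\{y^i=z^i\}+(1-\alpha_t)\pi(y^i)\big),\qquad \alpha_t=e^{-t},$$
where $\pi=(1-\omega)\delta_{\mathsf M}+\omega\,\mathrm{Unif}[K]$ and $\mathsf M$ is the mask token. The *absorbing* process has $\omega=0$ and the *uniform* process has $\omega=1$. Other schedules are time changes of this one and leave the integrated loss below unchanged.

**Score Entropy** An *edge* is a pair $x\ne y$ with $Q(y,x)>0$. All sums involving $Q$ run over edges. A *score* is a nonnegative function on edges. The true score is $s_t^p(x,y)=p_t(x)/p_t(y)$. This is well defined because, on an edge, $p_t(y)=0$ implies $p_t(x)=0$. The score entropy of $s$ is
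$$\mathcal L_t(s)=\sum_{x,y}p_t(y)Q(y,x)\Big[s-s_t^p+s_t^p\log\frac{s_t^p}{s}\Big](x,y).$$

### 2.2. Learning with Separate Score Classes

For each $t>0$, the learner is given a list $\mathcal F_t$ of at most $M$ scores. The lists are measurable in $t$ and otherwise arbitrary. Their approximation error is
$$\mathcal A(p)=\int_0^\infty\min_{s\in\mathcal F_t}\mathcal L_t(s)\,dt.$$
The minimum lies inside the integral, which expresses the absence of parameter sharing. We study the estimation error that remains after allowing a constant multiple of $\mathcal A$:
$$\mathcal R_n(\mathcal P)=\sup_{(\mathcal F_t)}\ \inf_{\widehat p}\ \sup_{p\in\mathcal P}\Big\{\mathbb E H^2(p,\widehat p)-C_0\,\mathcal A(p)\Big\}. \tag{1}$$
Here $C_0$ is any fixed constant at least as large as the absolute constant in Proposition 3.2. Constants in our lower bounds may depend on $C_0$.

Choosing among $M$ fixed distributions costs $O(\log M/n)$. We therefore read $n\mathcal R_n/\log M$ as the number of noise levels paid for. The empirical distribution has expected $\chi^2$ error at most $S/n$, so every forward process satisfies
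$$\mathcal R_n(\mathcal P_S)\le S/n. \tag{2}$$

## 3. Statistical Theory

We first bound (1) for a general forward process (Section 3.1). We then evaluate the bound for the absorbing and uniform processes (Section 3.2).

### 3.1. Generalization Bound

For a function $f$ of the clean sequence, put $f_t(y)=\mathbb E[f(X_0)\mid X_t=y]$ and
$$\mathcal E_t(f)=\sum_{x,y}p_t(x)Q(y,x)\big(f_t(x)-f_t(y)\big)^2.$$
This is the rate at which $f$ becomes unpredictable from $X_t$. More precisely, Appendix A.1 shows that
$$\mathcal E_t(f)=-\frac{d}{dt}\mathbb E f_t(X_t)^2,\qquad\int_0^\infty\mathcal E_t(f)\,dt=\operatorname{Var}_p f. \tag{3}$$
We call $\Gamma_t(p)=\sup\{\mathcal E_t(f):\mathbb E_pf^2\le1\}$ the *forgetting rate*. To compare two scores at a state $y$, we use
$$\Delta(y;s,s')=\sum_xQ(y,x)\frac{(s-s')^2}{s+s'}(x,y).$$

**Definition 3.1.** A positive integrable function $\lambda_t$ is an *envelope* of a class $\mathcal P$, with slack $\varepsilon$, if all $p,q\in\mathcal P$ satisfy $\Gamma_t(p)\le\lambda_t$ for every $t$ and
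$$\int_0^\infty\sum_y\min\{p_t(y),q_t(y)\}\big(\Delta(y;s_t^p,s_t^q)-\lambda_t\big)_+dt\le\frac{H^2(p,q)}8+\varepsilon. \tag{4}$$

The first condition controls the noise in a comparison of two scores. The second says that score discrepancies can be capped at $\lambda_t$ without losing the ability to distinguish members of $\mathcal P$.

**Proposition 3.2.** *Let $\lambda$ be an envelope of $\mathcal P$ with slack $\varepsilon$. For any classes $(\mathcal F_t)$, there is an estimator such that every $p\in\mathcal P$ satisfies*
$$\mathbb EH^2(p,\widehat p)\lesssim\mathcal A(p)+\varepsilon+\Big(1+\int_0^\infty\lambda_t\,dt\Big)\frac{\log M}{n}.$$

See Appendix A.2 for the proof. The estimator first selects a score from each $\mathcal F_t$, without reference to any other time. It then returns a member of $\mathcal P$ whose scores best agree with the selected ones. We make no claim that this last step is computationally efficient.

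For smooth models, the forgetting rate also controls ordinary empirical risk minimization. Let $\bar p_t$ be the diffused empirical distribution, and let
$$\widehat{\mathcal L}_t(s)=\sum_{x,y}Q(y,x)\big[\bar p_t(y)s(x,y)-\bar p_t(x)\log s(x,y)\big].$$

**Proposition 3.3.** *Fix $p$ and $0<t_0<T<\infty$. Let $\Theta\subset\mathbb R^m$ be compact with $0$ in its interior. Suppose that the scores $s_{t,\theta}$ and their first two $\theta$-derivatives are jointly continuous, and that $s_{t,0}=s_t^p$. Suppose that, for each $t\in[t_0,T]$, the function $\theta\mapsto\mathcal L_t(s_{t,\theta})$ has its unique minimum at $0$, with nonsingular Hessian. Let $\widehat s_t$ minimize $\widehat{\mathcal L}_t$ over this family, separately at each $t$. Then $2n\int_{t_0}^T\mathcal L_t(\widehat s_t)\,dt$ converges in law to a nonnegative Gaussian quadratic form with mean at most $m\int_{t_0}^T\Gamma_t(p)\,dt$.*

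The proof is in Appendix A.3. The integrated loss is the estimation term for the usual backward sampler (Zhang et al., 2026, Proposition 3.1).

### 3.2. Sequence Modeling

Under tokenwise corruption, the forgetting rate is controlled by the Hamming distance between sequences that can be confused. Define a decreasing clock $u_t$ and a constant $b$ by

| Process | $u_t$ | $b$ |
|---|---|---|
| Absorbing | $-\log(1-\alpha_t)$ | $2$ |
| Uniform | $-\frac12\log(1-\alpha_t^2)$ | $4K^2$ |

Write $\sigma_z(x,y)=P_t(x|z)/P_t(y|z)$ for the score of a point mass at $z$. Proofs for this subsection are collected in Appendix B.

**Lemma 3.4.** *For either process and any sequences $z,z'$,*
$$\sum_y\sqrt{P_t(y|z)P_t(y|z')}\le e^{-u_td_H(z,z')}.$$
*If $y$ is reachable from both sequences, then $\Delta(y;\sigma_z,\sigma_{z'})\le b|\dot u_t|\,d_H(z,z')$. Moreover, if $X'$ is a fresh draw from the posterior of $X_0$ given $X_t$, then*
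$$\Gamma_t(p)\le2b|\dot u_t|\max_{z:\,p(z)>0}\mathbb E[d_H(z,X')\mid X_0=z]. \tag{5}$$

For $N\ge1$, set
$$\Psi_N(u)=\sum_{k=1}^d\min\{1,Ne^{-uk}\},\qquad\lambda_t^N=2b|\dot u_t|\Psi_N(u_t).$$
The $k$th summand has integral $(1+\log N)/k$ over $u>0$. Hence
$$\int_0^\infty\lambda_t^N\,dt\le2b(1+\log N)(1+\log d). \tag{6}$$

**Lemma 3.5.** *For the absorbing process, $\Gamma_t(p)\le\lambda_t^S$ on $\mathcal P_S$, and $\lambda^{64S^4}$ is an envelope of $\mathcal P_S$ with zero slack. For the uniform process, $\lambda^{n/\tau}$ is an envelope of $\mathcal P_{S,\tau}$ with slack $4K^2/n$.*

Combining Proposition 3.2, Lemma 3.5 and (6) gives our upper bounds.

**Theorem 3.6.** *For all $n,d,K,M,S$ and $\tau\in(0,1]$,*
$$\mathcal R_n^{\rm absorb}(\mathcal P_S)\lesssim\frac{\log(2S)\log(2d)\log M}{n},$$
*and*
$$\mathcal R_n^{\rm unif}(\mathcal P_{S,\tau})\lesssim\frac{K^2\log(2n/\tau)\log(2d)\log M}{n}.$$

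The absorbing bound is informative even when $n\ll S$, so that most valid sequences are unobserved. Similarly, under masking the limiting mean in Proposition 3.3 is at most $4m(1+\log S)(1+\log d)$. That estimator does not need to know $S$.

## 4. Optimality and Separation of Forward Processes

We now show that the absorbing bound is sharp and that replacement admits no bound of the same form. Proofs are in Appendix C.

Fix a distribution $p^\circ$. For $v$ in its support, let
$$c_v(t)=\mathbb P(X'=v\mid X_0=v),$$
where $X'$ is the posterior draw from Lemma 3.4. The *drop* of $v$ on $[t_1,t_2]$ is $c_v(t_1)-c_v(t_2)$. If the drop is close to one, a small change in the probability of $v$ affects the score almost entirely within that interval. Disjoint intervals can then carry independent parameters.

**Lemma 4.1.** *There is $\eta=\eta(C_0)>0$ with the following property, for every forward process. Let $V$ be a nonempty set of sequences satisfying $1/n\le p^\circ(v)\le1/(2|V|)$. Partition $V$ into groups of size at most $\log_2M$, and assign disjoint time intervals to the groups. Suppose that the drop of $v$ on its interval, averaged over $V$, is at least $1-\eta$. Then*
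$$\mathcal R_n(\mathcal P)\ge\frac{\eta|V|}{160n}$$
*for every class $\mathcal P$ containing all distributions $p$ with $p^\circ/2\le p\le3p^\circ/2$.*

Under masking, we construct order $\log S$ intervals at each scale of the number of visible tokens.

**Theorem 4.2.** *There are $c,d_0>0$, depending only on $C_0$, such that whenever $d\ge d_0$ and $(d\log_2M)^4\le S\le\min\{n,e^{\sqrt d}\}$,*
$$\mathcal R_n^{\rm absorb}(\mathcal P_S)\ge c\,\log S\,\log\Big(\frac{2d}{\log^2S}\Big)\frac{\log M}{n}.$$

Under replacement, the time at which a sequence is lost can be moved by changing its probability.

**Theorem 4.3.** *There are $c,C>0$, depending only on $C_0$, with the following property. For every $\omega\in(0,1]$, $2\le S\le K^d$ and $n\ge(CdKS/\omega)^6$, the process with replacement weight $\omega$ satisfies*
$$\mathcal R_n(\mathcal P_S)\ge\mathcal R_n(\mathcal P_{S,1/(2n)})\ge c\,\frac{\min\{S,\ \log n\log M\}}{n}.$$

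Together with Theorem 3.6 and (2), these results give two sharp rates.

**Corollary 4.4.** *Under the conditions of Theorem 4.2, if $S\le e^{d^{1/3}}$, then*
$$\mathcal R_n^{\rm absorb}(\mathcal P_S)=\Theta\Big(\frac{\log S\log d\log M}{n}\Big).$$
*Under the conditions of Theorem 4.3, if $\log n\log M\ge S$, then*
$$\mathcal R_n^{\rm unif}(\mathcal P_S)=\Theta\Big(\frac Sn\Big).$$

**Absorbing processes depend on the number of rivals** A visible token rules out every sequence that disagrees with it, however probable that sequence is. A union bound over the support therefore controls the distance in (5).

**Uniform processes also depend on their probabilities** No observation rules a sequence out. A frequent sequence can overwhelm a rare neighbor, at a time set by the ratio of their probabilities. Each order of magnitude between $1/n$ and $1$ can supply another interval. All intervals in our construction lie in $[1/n,1]$, so the early stopping time of Zhang et al. (2026) does not remove them.

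**Size of the separation** For $M=2$, unrestricted support and sufficiently large $n$, the risk is $\Theta(K^d/n)$ under uniform replacement and $O(d\log K\log(2d)/n)$ under masking. A gap this large needs very rare sequences and correspondingly large samples. Our bounds begin to separate when $\log n$ and $S/\log M$ both exceed a multiple of $\log S\log d$. Conversely, for fixed $K$ and positive probabilities at least $1/(2n)$, Theorem 3.6 shows that the uniform process pays for only $O(\log n\log d)$ levels.

## 5. Conclusion

When each noise level has its own score class, the forward process affects the optimal estimation error. Masking pays for at most order $\log S\log d$ levels, and this order is sharp over a wide range. Any positive rate of uniform replacement eventually raises the worst-case error to that of a full table.

Our comparison fixes the size of the classes, and does not say which process has scores that are easier to approximate. We have also not determined the sharp masking rate for all support sizes, or the sharp dependence on $K$ and $d$ under replacement. Finally, it would be useful to attain Proposition 3.2 with an efficient sampler.

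## A. Deferred Proofs for Section 3.1

### A.1. Basic Identities

Both $p_t$ and $p_tf_t$ solve the forward equation, and the support of $p_t$ is constant for $t>0$. Differentiating $\sum_y(p_tf_t)^2/p_t$ gives
$$\sum_{x,y}p_t(x)Q(y,x)\Big[2f_t(x)\big(f_t(y)-f_t(x)\big)-f_t(y)^2+f_t(x)^2\Big]=-\mathcal E_t(f).$$
The limits of $\mathbb Ef_t(X_t)^2$ at zero and infinity are $\mathbb Ef^2$ and $(\mathbb Ef)^2$. This proves (3).

The function $(r-s)^2/(r+s)$ is jointly convex and lies between $(\sqrt r-\sqrt s)^2$ and twice that value. Also, $s-r+r\log(r/s)\ge(\sqrt r-\sqrt s)^2$. Thus $\Delta$ is jointly convex, and
$$\Delta(y;s,s'')\le4\Delta(y;s,s')+4\Delta(y;s',s''),\qquad\mathbb E\Delta(X_t;s_t^p,s)\le2\mathcal L_t(s). \tag{7}$$
The first inequality remains true when each $\Delta$ is capped at a common level.

We also claim that, for all distributions $p,q$,
$$H^2(p,q)\le4\int_0^\infty\sum_y\min\{p_t(y),q_t(y)\}\Delta(y;s_t^p,s_t^q)\,dt. \tag{8}$$
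Apply (3) under the initial law $(p+q)/2$ to $f=(p-q)/(p+q)$. Its variance is at least $H^2(p,q)/2$. On an edge $(x,y)$, write $A=p_t(y)$, $B=q_t(y)$, $s=s_t^p(x,y)$ and $s'=s_t^q(x,y)$. The contribution of this edge to $\mathcal E_t(f)$ is
$$\frac{2Q(y,x)A^2B^2(s-s')^2}{(A+B)^2(As+Bs')}\le2Q(y,x)\min\{A,B\}\frac{(s-s')^2}{s+s'}.$$
Summing and integrating proves (8).

### A.2. Proof of Proposition 3.2

Let $j=\lceil\log_2M\rceil+1$. If $n<2j-1$, the claim follows from $H^2\le2$. Otherwise, form $2j-1$ disjoint blocks of $\ell=\lfloor n/(2j-1)\rfloor$ samples each.

**Step 1: Comparing two scores.** Fix $t$. Write $\lambda=\lambda_t$, $r=s_t^p$ and
$$D(s,s')=\mathbb E\min\{\lambda,\Delta(X_t;s,s')\}.$$
For $s,s'\in\mathcal F_t$, put
$$\delta(y)=\Delta(y;s,s'),\qquad w(y)=\frac{\lambda}{\max\{\lambda,\delta(y)\}},\qquad g=\frac{s'-s}{s'+s}.$$
For a clean sequence $z$, define
$$T_{s,s'}(z)=\sum_{x,y}Q(y,x)w(y)g(x,y)\Big[P_t(x|z)-P_t(y|z)\frac{(s+s')(x,y)}2\Big].$$
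This statistic does not depend on $p$, and $T_{s',s}=-T_{s,s'}$.

For the analysis, let $s$ minimize $\mathcal L_t$ over $\mathcal F_t$. Put $e(y)=\Delta(y;r,s)$ and $a=\mathbb Ee(X_t)$, so that $a\le2\mathcal L_t(s)$. Abbreviate $D=D(s,s')$. Split $T_{s,s'}=U+U'$, where
$$U(z)=\sum_{x,y}Q(y,x)w(y)g(x,y)\big[P_t(x|z)-P_t(y|z)r(x,y)\big].$$
For every function $f$,
$$\mathbb E_p[fU]=\sum_{x,y}p_t(x)Q(y,x)w(y)g(x,y)\big(f_t(x)-f_t(y)\big). \tag{9}$$
In particular, $\mathbb EU=0$. Since $|g|\le1$ and $r\le2s+2(\sqrt r-\sqrt s)^2$, at each $y$ we have
$$\sum_xQg^2s\le\delta,\qquad\sum_xQg^2r\le2\delta+2e.$$
Take $f=U$ in (9). Cauchy–Schwarz and $\mathcal E_t(U)\le\lambda\mathbb EU^2$ give
$$\mathbb EU^2\le\lambda\,\mathbb E\big[w^2(2\delta+2e)\big](X_t)\le2\lambda(D+a). \tag{10}$$

For the remaining term, Cauchy–Schwarz gives, at each $y$,
$$\sum_xQg\Big(r-\frac{s+s'}2\Big)=-\frac\delta2+\sum_xQg(r-s)\le-\frac\delta2+\sqrt{e(3\delta+2e)}\le-\frac\delta4+5e.$$
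Therefore
$$U'(z)\le-\tfrac14W(z)+5\sum_yP_t(y|z)e(y),\qquad W(z)=\sum_yP_t(y|z)\min\{\lambda,\delta(y)\}.$$
The variable $W$ lies in $[0,\lambda]$ and has mean $D$, so its variance is at most $\lambda D$.

Let bars denote averages over one block, and set $\xi=\bar U-(\bar W-D)/4$. By (10), $\mathbb E\xi^2\le5\lambda(D+a)/\ell$. If $D+a>0$, the inequality $(\xi-c)_+\le\xi^2/(4c)$ gives
$$(\xi-D/8)_+\le\frac a8+\frac{2\xi^2}{D+a}.$$
If $D+a=0$, then $\xi=0$ almost surely. In both cases,
$$\mathbb E\big(\bar T_{s,s'}+D(s,s')/8\big)_+\le\mu:=6a+10\lambda/\ell. \tag{11}$$

**Step 2: Selecting a score.** Let $\widehat T(s_1,s_2)$ be the median of the block averages of $T_{s_1,s_2}$. It is antisymmetric because the number of blocks is odd. Let $\widehat s_t$ be the first element $s_1$ of $\mathcal F_t$ that minimizes $\max_{s_2}\widehat T(s_1,s_2)$. Define
$$Z=\max_{s'\in\mathcal F_t}\big(\widehat T(s,s')+D(s,s')/8\big)_+.$$
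A median exceeds a threshold only if $j$ blocks do. By (11), Markov's inequality and independence of the blocks,
$$\mathbb P(Z>v\mu)\le M4^jv^{-j}\le(8/v)^j.$$
Since $j\ge2$, integration gives $\mathbb EZ\le16\mu$. By antisymmetry and the choice of $\widehat s_t$,
$$D(s,\widehat s_t)/8\le Z+\widehat T(\widehat s_t,s)\le Z+\max_{s'}\widehat T(s,s')\le2Z.$$
Using (7), we conclude that
$$\mathbb ED(s_t^p,\widehat s_t)\lesssim\min_{s\in\mathcal F_t}\mathcal L_t(s)+\lambda_t\frac{\log M}n. \tag{12}$$

**Step 3: Selecting a distribution.** For $q\in\mathcal P$, let
$$\Phi(q)=\int_0^\infty\sum_yq_t(y)\min\{\lambda_t,\Delta(y;s_t^q,\widehat s_t)\}\,dt.$$
Choose $\widehat p\in\mathcal P$ with $\Phi(\widehat p)\le\inf_{\mathcal P}\Phi+1/n$. In (8), write $\Delta=\min\{\lambda_t,\Delta\}+(\Delta-\lambda_t)_+$. Bound the first part by (7) and the second by (4). After rearranging,
$$H^2(p,\widehat p)\le32\big(\Phi(p)+\Phi(\widehat p)\big)+8\varepsilon\le64\Phi(p)+\frac{32}n+8\varepsilon.$$
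Finally, $\mathbb E\Phi(p)$ is the time integral of the left side of (12). ∎

### A.3. Proof of Proposition 3.3

On the support of $p$, let $Z_n=\sqrt n(\bar p_0/p-1)$. It converges to a standard Gaussian vector in the mean-zero subspace of $L^2(p)$. Moreover, $\bar p_t=p_t(1+(Z_n)_t/\sqrt n)$.

The candidate scores are bounded above, and the positive true scores are bounded below on $[t_0,T]$. Hence, uniformly in $t$ and $\theta$,
$$\big|\widehat{\mathcal L}_t(s_{t,\theta})-\widehat{\mathcal L}_t(s_{t,0})-\mathcal L_t(s_{t,\theta})\big|\le O_P(n^{-1/2})\big(1+\mathcal L_t(s_{t,\theta})\big).$$
It follows that $\sup_t\mathcal L_t(\widehat s_t)\to0$ in probability. By compactness, lower semicontinuity and uniqueness, the minimizers $\widehat\theta_t$ tend to zero in probability, uniformly in $t$.

On edges with $p_t(x)>0$, put $\phi_t=\nabla_\theta\log s_{t,\theta}|_{\theta=0}$. On the other edges, the nonnegative function $s_{t,\theta}$ vanishes at $\theta=0$. There its gradient is zero and its Hessian is positive semidefinite. Consequently, the empirical gradient at zero is $-B_tZ_n/\sqrt n$, and the population Hessian $J_t$ satisfies the inequality below:
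$$B_tf=\sum_{x,y}p_t(x)Q(y,x)\big(f_t(x)-f_t(y)\big)\phi_t,\qquad J_t\succeq\sum_{x,y}p_t(x)Q(y,x)\phi_t\phi_t^\top.$$
Taylor expansion gives, uniformly in $t$,
$$\sqrt n\,\widehat\theta_t=J_t^{-1}B_tZ_n+o_P(1),\qquad2n\mathcal L_t(\widehat s_t)=(B_tZ_n)^\top J_t^{-1}B_tZ_n+o_P(1).$$

By Cauchy–Schwarz, $(v^\top B_tf)^2\le\mathcal E_t(f)\,v^\top J_tv$ for every $v$. Thus $(B_tf)^\top J_t^{-1}B_tf\le\mathcal E_t(f)$. This quadratic form in $f$ has rank at most $m$ and norm at most $\Gamma_t(p)$, so its trace is at most $m\Gamma_t(p)$. Integrating over $t$ proves the claim. ∎

## B. Deferred Proofs for Section 3.2

### B.1. Proof of Lemma 3.4

Write $\alpha=\alpha_t$. The affinity in the first claim factors over positions. At a position where $z$ and $z'$ differ, the factor is $1-\alpha$ under masking. Under uniform replacement, the two token laws have total variation distance $\alpha$, so their affinity is at most $\sqrt{1-\alpha^2}$.

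On an edge that changes position $i$, the score $\sigma_z$ depends only on $z^i$, provided $y$ is reachable from $z$. So only positions with $z^i\ne z'^i$ contribute to $\Delta$.

Under masking, the edge has rate one and $\sigma_z=\frac\alpha{1-\alpha}\mathbb 1\{x^i=z^i\}$. Each differing position contributes $2\alpha/(1-\alpha)=2|\dot u_t|$.

Under uniform replacement, the rates at one position sum to at most one. The scores lie in $[\rho,1/\rho]$, where $\rho=(1-\alpha)/(1-\alpha+K\alpha)$. Each differing position therefore contributes at most
$$\frac{(\rho^{-1}-\rho)^2}{\rho^{-1}+\rho}\le\frac{4(1-\rho)^2}\rho=\frac{4K^2\alpha^2}{(1-\alpha)(1-\alpha+K\alpha)}\le\frac{4K^2\alpha^2}{1-\alpha^2}=4K^2|\dot u_t|.$$

To prove (5), condition on $X_t=y$ and write $X=X_0$. On an edge $(x,y)$, Bayes' rule gives $r:=s_t^p(x,y)=\mathbb E[\sigma_X\mid y]$ and $rf_t(x)=\mathbb E[f(X)\sigma_X\mid y]$. Hence
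$$r\big(f_t(x)-f_t(y)\big)=\tfrac12\mathbb E\big[(f(X)-f(X'))(\sigma_X-\sigma_{X'})\mid y\big].$$
Apply Cauchy–Schwarz with weight $\sigma_X+\sigma_{X'}$, whose conditional mean is $2r$. This gives
$$r\big(f_t(x)-f_t(y)\big)^2\le\tfrac12\mathbb E\Big[(f(X)-f(X'))^2\frac{(\sigma_X-\sigma_{X'})^2}{\sigma_X+\sigma_{X'}}\Bigm|y\Big].$$
Multiply by $p_t(y)Q(y,x)$ and sum. Since $X$ and $X'$ are exchangeable,
$$\mathcal E_t(f)\le\tfrac b2|\dot u_t|\,\mathbb E\big[(f(X)-f(X'))^2d_H(X,X')\big]\le2b|\dot u_t|\,\mathbb E\big[f(X)^2d_H(X,X')\big].$$
This implies (5). ∎

### B.2. Proof of Lemma 3.5

**The forgetting rate.** Under masking, $X'=z'$ is possible from $X_0=z$ only if every differing position is masked. This has probability $e^{-u_td_H(z,z')}$. A union bound gives
$$\mathbb P(d_H(z,X')\ge k\mid X_0=z)\le Se^{-u_tk}.$$
Under uniform replacement, the posterior probability of $z'$ is at most the square root of its posterior odds against $z$. Lemma 3.4 then gives
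$$\mathbb P(X'=z'\mid X_0=z)\le\sqrt{p(z')/p(z)}\,e^{-u_td_H(z,z')}.$$
On $\mathcal P_{S,\tau}$, the support has at most $1/\tau$ points, so $\sum_{z'}\sqrt{p(z')/p(z)}\le1/\tau$. Summing the tail bounds in (5) yields $\Gamma_t\le\lambda_t^S$ for masking and $\Gamma_t\le\lambda_t^{1/\tau}$ for replacement. Since $\lambda^N$ increases with $N$, it remains to prove (4).

Call a pair at Hamming distance $k\ge1$ *far* at time $t$ if $u_tk>\log N$. A pair that is not far has $k\le\Psi_N(u_t)$. For each fixed pair,
$$\int_{\{t:\ \text{the pair is far}\}}|\dot u_t|\,ke^{-u_tk}\,dt=\frac1N. \tag{13}$$
Given $y$ with $p_t(y)q_t(y)>0$, draw $Z$ and $Z'$ independently from the posteriors $p(\cdot|y)$ and $q(\cdot|y)$. Joint convexity of $\Delta$ and Lemma 3.4 imply
$$\big(\Delta(y;s_t^p,s_t^q)-\lambda_t^N\big)_+\le b|\dot u_t|\,\mathbb E\big[d_H(Z,Z')\mathbb 1\{\text{far}\}\mid y\big]. \tag{14}$$

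**Uniform process.** We have
$$\min\{p_t(y),q_t(y)\}\,p(z|y)q(z'|y)\le\sqrt{p(z)q(z')P_t(y|z)P_t(y|z')}.$$
By (13), (14) and Lemma 3.4, the left side of (4) is at most
$$\frac bN\sum_{z,z'}\sqrt{p(z)q(z')}\le\frac b{N\tau}.$$
Taking $N=n/\tau$ gives the claimed slack.

**Absorbing process.** Here we need an error proportional to $H^2(p,q)$, since an additive error would introduce a factor $\log n$. Let $U$ be the union of the two supports. It contains at most $2S^2$ unordered pairs. For $B\subseteq[d]$, let $F_t(B)$ be the sum of the distances of the far pairs in $U$ that agree on $B$.

Let $y$ have visible set $B$. If $F_t(B)=0$, the left side of (14) vanishes. Otherwise, the most distant pair agreeing on $B$ is far. So at most $2S^2F_t(B)$ positions are nonconstant among the points of $U$ compatible with $y$.

At a masked position, the score is $|\dot u_t|$ times the posterior token law. Constant positions contribute nothing to $\Delta$. By data processing, every other position contributes at most $2|\dot u_t|H^2(p(\cdot|y),q(\cdot|y))$. In all cases,
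$$\big(\Delta(y;s_t^p,s_t^q)-\lambda_t^N\big)_+\le4S^2|\dot u_t|F_t(B)\,H^2\big(p(\cdot|y),q(\cdot|y)\big). \tag{15}$$

For any set $A$ with positive mass under both distributions,
$$\sum_{z\in A}\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2=\big(\sqrt{p(A)}-\sqrt{q(A)}\big)^2+\sqrt{p(A)q(A)}\,H^2\big(p(\cdot|A),q(\cdot|A)\big).$$
Apply this identity to the sets determined by the tokens in $B$. Writing $\mathbb P_t(B)$ for the probability that the visible set is $B$, we obtain
$$\sum_{y\text{ with visible set }B}\min\{p_t(y),q_t(y)\}\,H^2\big(p(\cdot|y),q(\cdot|y)\big)\le\mathbb P_t(B)H^2(p,q).$$

A pair at distance $k$ agrees on the visible set with probability $e^{-u_tk}$. Thus (13) and (15) bound the left side of (4) by
$$4S^2H^2(p,q)\int_0^\infty|\dot u_t|\,\mathbb EF_t(B)\,dt\le\frac{8S^4}NH^2(p,q).$$
Taking $N=64S^4$ completes the proof. ∎

## C. Deferred Proofs for Section 4

### C.1. Proof of Lemma 4.1

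All conditional expectations and forms $\mathcal E_t$ in this proof are taken under $p^\circ$. Let $\eta\le1/16$. For $v\in V$, define
$$\gamma_v=\sqrt{\frac\eta{np^\circ(v)}}\le\sqrt\eta,\qquad f^v=\gamma_v\big(\mathbb 1_v-p^\circ(v)\big).$$
Every signed sum of distinct functions $f^v$ has mean zero and is bounded in absolute value by $2\sqrt\eta\le1/2$. For $\zeta\in\{\pm1\}^V$, set
$$p^\zeta=p^\circ\Big(1+\sum_{v\in V}\zeta_vf^v\Big)\in\mathcal P.$$

On the interval assigned to a group $V_j$, let $\mathcal F_t$ consist of the scores of $p^\circ(1+\sum_{v\in V_j}\zeta_vf^v)$, over all choices of signs. There are at most $M$ of them. At all other times, use only the score of $p^\circ$. We lower bound the supremum in (1) by its average over uniform signs.

**Approximation error.** At time $t$, split $\sum_v\zeta_vf^v=g+k$, where $g$ is the sum over the current group. Outside the intervals, $g=0$. Use the score of $p^\circ(1+g)$ as the candidate. Its ratio to the true score is $\varphi(y)/\varphi(x)$, where
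$$\varphi=1+\frac{k_t}{1+g_t}\in[1/3,3].$$
Moreover,
$$|\varphi(x)-\varphi(y)|\le2|k_t(x)-k_t(y)|+8\sqrt\eta\,|g_t(x)-g_t(y)|.$$
Since $r-1-\log r\lesssim(r-1)^2$ on $[1/9,9]$, the score entropy of the candidate is $\lesssim\mathcal E_t(k)+\eta\mathcal E_t(g)$.

For $f=\mathbb 1_v$, we have $\mathbb Ef_t(X_t)^2=p^\circ(v)c_v(t)$. By (3), the total integral of $\mathcal E_t(f^v)$ is at most $\eta/n$. Its integral over the interval of $v$ is $\eta/n$ times the drop of $v$. Averaging over signs removes the cross terms, so
$$\mathbb E_\zeta\mathcal A(p^\zeta)\lesssim\frac\eta n\sum_{v\in V}\big(1-\mathrm{drop}(v)+\eta\big)\le\frac{2\eta^2|V|}n. \tag{16}$$

**Estimation error.** We use Assouad's argument. Observe that
$$\frac{p^\zeta(v)}{p^\circ(v)}-1=\zeta_v\gamma_v-\sum_{w\in V}\zeta_w\gamma_wp^\circ(w).$$
The last sum has absolute value at most $\gamma_v\sum_w\sqrt{p^\circ(v)p^\circ(w)}\le\gamma_v/2$. Thus $p^\zeta(v)-p^\circ(v)$ has sign $\zeta_v$.

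Given any estimator, guess $\zeta_v$ by the sign of $\widehat p(v)-p^\circ(v)$. A wrong guess contributes at least
$$\big(\sqrt{p^\zeta(v)}-\sqrt{p^\circ(v)}\big)^2\ge\frac{p^\circ(v)\gamma_v^2}{20}=\frac\eta{20n}$$
to the squared Hellinger distance.

Two distributions differing in one sign have $\chi^2$ divergence at most $8\eta/n$. Their $n$-fold products have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. Each guess is therefore wrong with probability at least $1/4$. The average risk is at least $\eta|V|/(80n)$. For small enough $\eta=\eta(C_0)$, (16) shows that $C_0\mathbb E_\zeta\mathcal A(p^\zeta)$ is at most half of this. ∎

### C.2. Proof of Theorem 4.2

We use only two tokens. Let $G$ be a large constant, to be chosen in terms of $\eta$, and put $L=\frac14\log S$. The hypotheses give $\log d\le L\le\sqrt d/4$. We take $d_0$ large enough that $L>5G$.

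**Intervals.** Consider all pairs $(h,k)$ with
$$h\in\{L,4L,4^2L,\dots\},\quad hL\le d/8,\qquad k\in\{L/2+3Gi:i=0,1,\dots\},\quad k\le L.$$
Assign to $(h,k)$ the time interval on which
$$h(k-G)\le\alpha_td\le h(k+G).$$
Intervals with the same $h$ are disjoint. So are intervals with different $h$, because $h(L+G)<4h(L/2-G)$. For large $d$, their number $J$ satisfies
$$\frac LG\log\Big(\frac{2d}{\log^2S}\Big)\lesssim J\le d.$$

**Distribution.** For each pair $(h,k)$, draw $\lfloor\log_2M\rfloor$ independent uniform points of $\{0,1\}^d$. Call them *centers*. There are at most $d\log_2M\le e^L$ centers in total. For each center, draw $\lceil e^k\rceil$ independent *rivals* by flipping each of its bits independently with probability $1-e^{-1/h}$.

Give each center weight $1$ and each rival weight $e^L$. Add the weights of repeated points, and normalize to obtain $p^\circ$. The total weight is at most $3e^{3L}\le S\le n$, so $p^\circ\in\mathcal P_S$.

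Since $d/h\ge8L$, the probability that some center coincides with another listed point is at most
$$e^L\big(S2^{-d}+2e^Le^{-8L}\big)=o(1).$$
Here and below, $o(1)$ tends to zero with $1/d$, uniformly in the other parameters. In the absence of such a coincidence, the set $V$ of centers satisfies $1/n\le p^\circ(v)\le1/(2|V|)$.

**Drops.** Fix a center $v$ with parameters $(h,k)$, and let $B$ be the random visible set. The posterior weight of this listed point is the reciprocal of the total weight of the listed points agreeing with it on $B$.

At either endpoint of its interval, $\operatorname{Var}|B|\le2hL\le2h^2$. Hence $\big||B|-\alpha_td\big|\le hG/2$ except with probability $8/G^2$. Given $B$, the number of its rivals agreeing with it on $B$ has law $\mathrm{Bin}(\lceil e^k\rceil,e^{-|B|/h})$. A point generated for any other center agrees with it on $B$ with probability $2^{-|B|}$.

At the earlier endpoint, outside the exceptional event, $|B|\ge h(k+G/2)$. The probability that any other listed point agrees with $v$ is then at most $2e^{-G/2}+S2^{-L^2/2}$. If none does, the posterior weight is one.

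At the later endpoint, outside the exceptional event, $|B|\le h(k-G/2)$. Some rival then agrees with $v$ except with probability $\exp(-e^{G/2})$. If one does, the posterior weight is at most $e^{-L}$.

Count the average drop as zero when a coincidence occurs. Its expectation over the construction is still at least
$$1-16/G^2-2e^{-G/2}-\exp(-e^{G/2})-o(1).$$
Choose $G$, and then $d_0$, so that this exceeds $1-\eta$. Some realization satisfies every hypothesis of Lemma 4.1 with $|V|=J\lfloor\log_2M\rfloor$. ∎

### C.3. Proof of Theorem 4.3

Put $K'=K/\omega$, $G=5/\eta$ and $C=G$. For clean sequences $v$ and $z$,
$$\frac{P_t(v|z)}{P_t(v|v)}=\rho(t)^{d_H(v,z)},\qquad\rho(t)=\frac{1-\alpha_t}{1-\alpha_t+K'\alpha_t}.$$
The function $\rho$ increases from zero to one, and $\rho\le1-\alpha_t\le K'\rho$. Set
$$J=\Big\lfloor\frac{\log n}{6\log G}\Big\rfloor\ge1,\qquad\rho_j=\frac{G^{-3j}}{dK'S^2}\quad(1\le j\le J).$$
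Let $I_j$ be the interval on which $\rho_j/G\le\rho(t)\le G\rho_j$. These intervals are disjoint. The condition on $n$ places them in $[1/n,1]$.

Let $N=\min\{\lfloor S/2\rfloor,J\lfloor\log_2M\rfloor\}$. A Gray code on $[K]^d$ provides $N$ disjoint pairs of sequences at Hamming distance one. Put one member of each pair in a set $A$ and the other in $V$. Divide $V$ into at most $J$ groups of size at most $\log_2M$.

Give each point of $A$ weight one. Give a point $v$ in group $j$ the weight
$$w_v=\sum_{z\in A}\rho_j^{d_H(v,z)}\in[\rho_j,N\rho_j],$$
and normalize to obtain $p^\circ$. The total weight of $V$ is at most $N^2\rho_1\le1$, so the normalizing constant lies in $[N,S]$. Every positive probability is therefore at least
$$\frac{\rho_J}S\ge\frac1{\sqrt n\,dK'S^3}\ge\frac1n.$$
Also, $p^\circ(v)\le\rho_1\le1/(2N)$ for every $v\in V$.

Fix $v$ in group $j$. Throughout $I_j$,
$$\mathbb P(X_t\ne v\mid X_0=v)\le d(1-\alpha_t)\le dK'G\rho_1\le G^{-2}.$$
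Now suppose that $X_t=v$. When $\rho=\rho_j/G$, the posterior odds of $A$ against $v$ are at most $1/G$. Those of $V\setminus\{v\}$ against $v$ are at most $\rho/w_v\le1/G$. When $\rho=G\rho_j$, the odds of $A$ against $v$ are at least $G$.

The drop of $v$ on $I_j$ is consequently at least
$$1-3/G-2/G^2\ge1-\eta.$$
Lemma 4.1 applies to $\mathcal P_{S,1/(2n)}$ and gives the lower bound $\eta N/(160n)$. Since $N\ge c\min\{S,\log n\log M\}$ for a constant $c=c(C_0)>0$, the theorem follows. ∎
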